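# Nearly matching the Benjamini–Hochberg procedure under a graphical dependence model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Fithian (2025) proved that self-consistent, monotone, neighbor-blind procedures have false discovery rate (FDR) at most $\alpha m_0/m$ under a dependency graph, or under partial positive dependence. We extend their theorem beyond neighbor-blindness, under the same assumptions. Using external randomization, any of their procedures at level $(1-\delta)\alpha$ can be enlarged, with FDR still at most $\alpha m_0/m$, to contain the Benjamini–Hochberg (BH) rejection set at level $(1-\eta)\alpha$. This holds whenever that set has at least $r$ elements and
$$10\sqrt{(\Delta/r)\log\big(e+\Delta/(\delta^2r)\big)}\le\eta\le 1/2,$$
where $\Delta$ is the maximum degree. The containment is valid for all $r$, all $p$-value vectors and all outcomes of the randomization. For this FDR guarantee, we show that the rate is optimal and that randomization is necessary. A simpler variant needs only the average degree, and also covers Markov chains.

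## 1 Introduction

The procedure of Benjamini and Hochberg (1995) controls the FDR for independent or positively dependent $p$-values. Under arbitrary dependence, the BY correction of Benjamini and Yekutieli (2001) divides its level by about $\log m$. Many applications fall between these cases, with each $p$-value depending in an unknown way on at most $\Delta$ others.

Nguyen and Fithian (2025) describe this situation by a dependency graph $\mathbb D$. Their main theorem gives FDR control for all *$\mathbb D$-adapted* procedures, which decide on each hypothesis without looking at its neighbors. These procedures are close to BH when few edges join the BH rejections. But dependence often makes signals appear in clusters. We will see that every $\mathbb D$-adapted procedure can then be nearly powerless, even when BH finds all the signals and the graph is very sparse.

Our contribution is to determine how closely BH can be approached without any condition on the location of the signals. Theorem 1 enlarges any $\mathbb D$-adapted procedure so that, at $r$ rejections, it gives up only a fraction of order $\sqrt{\Delta/r}$ of the BH level. The price is to run the original procedure at level $(1-\delta)\alpha$, and $\delta$ enters the bound only through a logarithm. The case $\delta=0$ is the theorem of Nguyen and Fithian. Theorem 2 gives a matching lower bound.

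Section 2 states these results. Section 3 constructs the procedures, Section 4 treats computation, and Section 5 discusses connections and limitations. The remaining proofs are in Appendix A.

### 1.1 Prior work.

The closest work is Nguyen and Fithian (2025), which builds on Blanchard and Roquain (2008) and, for block dependence, recovers a method of Guo and Sarkar (2020). Its Appendix C also gives a randomized method, based on the pruning step of Fithian and Lei (2022). Pruning can have good power, but it has no containment guarantee of our kind (Section 5.2).

Recently, e-closure has been used to improve BH (Goeman, 2026) and the IndBH procedure of Nguyen and Fithian (Ramdas, 2026, Appendix E). The latter improvement, anchored IndBH, spends the unused budget $\alpha(1-m_0/m)$. Because it contains IndBH at the full level $\alpha$, it is subject to the barrier in Proposition 1(b) below.

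Xu and Ramdas (2023) use randomization to improve BY under arbitrary dependence. Dwork, Su and Zhang (2018) bound the error of self-consistent procedures on the event that many rejections are made, assuming independent nulls.

## 2 FDR control without neighbor-blindness

### 2.1 Setting and notation

Fix $\alpha\in(0,1)$. We observe $p\in[0,1]^m$. The set $\mathcal H_0$ of true nulls has size $m_0$, and we always assume that null $p$-values are superuniform. A procedure $\mathcal R$ may use randomness independent of $p$. With the convention $0/0=0$,
$$\mathrm{FDR}(\mathcal R)=\sum_{i\in\mathcal H_0}\mathbb E\left[\frac{1\{i\in\mathcal R(p)\}}{|\mathcal R(p)|}\right].$$

Let $\mathbb D$ be a graph on $[m]$. Write $N_i^\circ$ for the neighbors of $i$ other than $i$, and $N_i=N_i^\circ\cup\{i\}$. Let $\Delta\ge1$ be an integer with $|N_i^\circ|\le\Delta$ for all $i$. The vector $\mathbf 1^Ap$ is obtained from $p$ by setting the coordinates in $A$ to $1$.

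We call $\mathbb D$ a *dependency graph* if each $p_i$ is independent of $p_{N_i^c}$. More generally, $p$ is *partially positive regression dependent* (PPRD) if $\mathbb P(p_{N_i^c}\in E\mid p_i=t)$ is nondecreasing in $t$, for every $i\in\mathcal H_0$ and every increasing set $E$.

A vector $q$ is *PRD on $i$* if $\mathbb P(q\in E\mid q_i=t)$ is nondecreasing in $t$ for every increasing $E$. Under PPRD, $\mathbf 1^{N_i^\circ}p$ is PRD on each null $i$, because the sections of an increasing set are increasing and grow with $t$.

A procedure $\mathcal A$ is *$\mathbb D$-adapted at level $\gamma$* if it satisfies the following conditions.

- **(P1)** Self-consistency: $i\in\mathcal A(p)$ implies $p_i\le\gamma|\mathcal A(p)|/m$.
- **(P2)** Monotonicity: $p'\le p$ coordinatewise implies $\mathcal A(p)\subseteq\mathcal A(p')$.
- **(P3)** Neighbor-blindness: $i\in\mathcal A(p)$ if and only if $i\in\mathcal A(\mathbf 1^{N_i^\circ}p)$.

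The procedure $\mathrm{BH}(\gamma)$ rejects the union of all sets $C$ with $\max_{j\in C}p_j\le\gamma|C|/m$. Restricting the union to independent sets of $\mathbb D$ gives $\mathrm{IndBH}(\gamma)$, which is $\mathbb D$-adapted.

We measure thresholds in units of $\alpha/m$, and write
$$x_j=\frac{mp_j}{\alpha},\qquad Q_p(t)=\{j:p_j\le\alpha t/m\},\qquad \phi(x,t)=\frac{1\{x\le t\}}{t},\quad\phi(x,0)=0.$$

### 2.2 An averaged sufficient condition

We use the superuniformity lemma (Blanchard and Roquain, 2008; Ramdas et al., 2019, Lemma 1(b)).

**Lemma 1.** If $q$ is PRD on $i$, $q_i$ is superuniform, and $f\ge0$ is coordinatewise nonincreasing, then $\mathbb E[1\{q_i\le f(q)\}/f(q)]\le1$.

It follows that a procedure may look at neighbors, provided that on average it is dominated by a threshold that does not.

**Lemma 2.** Suppose that for each $i$ there are an auxiliary random element $\omega$ and a function $\tau_i(q,\omega)\ge0$, nonincreasing in $q$, such that
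$$\mathbb E\left[\frac{1\{i\in\mathcal R(p)\}}{|\mathcal R(p)|}\right]\le\mathbb E\,\phi\big(x_i,\tau_i(\mathbf 1^{N_i^\circ}p,\omega)\big)\tag{1}$$
for every fixed $p$ with $p_i>0$. Then $\mathrm{FDR}(\mathcal R)\le\alpha m_0/m$ under PPRD.

*Proof.* Take $\omega$ independent of $p$. A null $p_i$ is almost surely positive. Conditionally on $\omega$, Lemma 1 with $f=\alpha\tau_i(\cdot,\omega)/m$ bounds the expectation of the right side of (1) by $\alpha/m$. Sum over $\mathcal H_0$. ∎

### 2.3 Main results

For $\delta\in(0,1]$ and $r>0$, define
$$\Lambda(r)=\log\left(e+\frac{\Delta}{\delta^2r}\right),\qquad\varepsilon(r)=\sqrt{\frac{\Delta\Lambda(r)}{r}}.$$
For $\delta=0$, set $\varepsilon(r)=\infty$.

**Theorem 1.** Let $\delta\in[0,1]$, and let $\mathcal A$ be $\mathbb D$-adapted at level $(1-\delta)\alpha$. The randomized procedure $\mathcal R$ of Sections 3.2 and 3.3 has the following properties.

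- **(a)** If $\mathbb D$ is a dependency graph for $p$, or more generally if $p$ is PPRD, then $\mathrm{FDR}(\mathcal R)\le\alpha m_0/m$.
- **(b)** $\mathcal A(p)\subseteq\mathcal R(p)\subseteq\mathcal R^{\rm BH}_\alpha(p)$.
- **(c)** For all $r\ge1$ and $\eta$ with $10\varepsilon(r)\le\eta\le1/2$,
$$|\mathcal R^{\rm BH}_{(1-\eta)\alpha}(p)|\ge r\quad\Longrightarrow\quad\mathcal R^{\rm BH}_{(1-\eta)\alpha}(p)\subseteq\mathcal R(p).$$

Parts (b) and (c) hold for every $p$ and every outcome of the randomization.

The next theorem, proved in Appendix A, shows that $\varepsilon(r)$ has the right order in $r$, $\Delta$ and $\delta$ jointly.

**Theorem 2.** Let $\mathbb D$ be a disjoint union of cliques of size $b=\Delta+1$, and let $r\le m/2$ be a positive multiple of $b$. Let $\mathcal R$ be a possibly randomized procedure that never rejects a $p$-value equal to $1$. Suppose that, for some $\delta,\eta\in[0,1]$, it always contains $\mathrm{IndBH}((1-\delta)\alpha)$, and that it contains $\mathrm{BH}((1-\eta)\alpha)$ whenever the latter makes at least $r$ rejections.

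- **(a)** If $\mathrm{FDR}(\mathcal R)\le\alpha m_0/m$ for every null set and every law with dependency graph $\mathbb D$, then
$$\eta\ge\min\{1/5,\ \varepsilon(r)/70\}.$$
- **(b)** The same conclusion follows from the weaker guarantee $\mathrm{FDR}(\mathcal R)\le\alpha$, provided that $\alpha+1/m\le\delta/(400r^{3/2})$.
- **(c)** If $\mathcal R$ has the guarantee in (a) and is not randomized, then $\eta\ge1/5$, however large $r$ is.

### 2.4 Remarks

**Choosing $\delta$.** With $\delta=1/m$, the level of $\mathcal A$ changes negligibly, and (c) gives BH at level $(1-o(1))\alpha$ as soon as $r/(\Delta\log m)\to\infty$. One may take for $\mathcal A$ the largest $\mathbb D$-adapted procedure, $\mathrm{SU}_{\mathbb D}$ of Nguyen and Fithian. Then $\mathcal R$ contains every $\mathbb D$-adapted procedure of level $(1-\delta)\alpha$.

**Unknown graphs.** With $\delta=1$ and $\mathcal A=\varnothing$, the procedure uses only the number $\Delta$. The graph itself need not be known.

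## 3 Randomized step-up procedures

### 3.1 The limits of neighbor-blindness

We first explain why (P3) must be relaxed, and why $\delta>0$ is needed. The proof is in Appendix A.

**Proposition 1.**

- **(a)** If $\mathrm{IndBH}(\alpha)$ rejects nothing at $p$, neither does any $\mathbb D$-adapted procedure of level $\alpha$.
- **(b)** Let $\mathbb D$ be a disjoint union of cliques of size $b\ge2$. Suppose a possibly randomized procedure contains $\mathrm{IndBH}(\alpha)$ and has FDR at most $\alpha$ under every law with dependency graph $\mathbb D$. Then it almost surely rejects nothing at any $p$ with $\min_jp_j>\alpha/b$.

We will use the theorem of Simes (1986): for independent superuniform $W_1,\dots,W_n$, the probability that $W_{(k)}\le\gamma k/n$ for some $k$ is at most $\gamma$. Equality holds if $\mathbb P(W_j\le t)=t$ for all $j$ and all $t\le\gamma$.

**Example 3.1 (Clustered signals).** Take independent blocks of size $b$, with all $p$-values in a block equal. Half of the blocks are null and uniform. In the others, the common value is uniform on $[0,\alpha/4]$.

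IndBH rejects something only if the Simes test at level $\alpha/b$ rejects on the block values. These values are superuniform after multiplication by $4/\alpha$. By Proposition 1(a), any $\mathbb D$-adapted procedure therefore rejects nothing with probability at least $1-4/b$, for every $m$. In contrast, $\mathrm{BH}(\alpha/2)$ always rejects all $m/2$ non-nulls. So does the procedure of Theorem 1, once $\varepsilon(m/2)\le1/20$.

### 3.2 The banded step-up procedure

The neighbors of $i$ change each count $|Q_p(t)|$ by at most $\Delta$, but this can move the BH threshold a long way. We subtract noise from the counts to make such moves unlikely. The noise is drawn afresh in each dyadic band of thresholds, so that the slack in one band can pay for the moves into that band and higher ones.

Fix $a_0>0$. For $k=1,\dots,K$, let $a_k=2^ka_0$ and $I_k=(a_{k-1},a_k]$. Band $k$ has parameters $\theta_k\in(0,1]$, $\lambda_k\ge0$ and an integer $n_k\ge0$. Draw independent variables $Z_k$ with
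$$\mathbb P(Z_k=z)=w_k(1+\lambda_k)^z,\qquad z=0,\dots,n_k,$$
where $w_k$ is the normalizing constant. Summing a geometric series gives
$$\mathbb P(Z_k=z)=w_k+\lambda_k\mathbb P(Z_k<z),\qquad z=0,\dots,n_k.\tag{2}$$

For any integer $z$, let
$$T_k(p,z)=\max\big\{t\in I_k:\ t\le\theta_k(|Q_p(t)|-\Delta z)\big\},$$
with $\max\varnothing=0$. The maximum is attained because $|Q_p(t)|$ is nondecreasing in $t$. The *banded step-up procedure* is
$$\mathcal R(p)=\mathcal A(p)\cup Q_p\big(T(p,Z)\big),\qquad T(p,Z)=\max_kT_k(p,Z_k).$$

**Proposition 2.** Let $\mathcal A$ be $\mathbb D$-adapted at level $(1-\delta)\alpha$, and put $\nu_k=(1+\log2)w_k$. Suppose that
$$\sum_k\nu_k\le\delta\qquad\text{and}\qquad\theta_k(1+2\lambda_k)\le1-\sum_{l\ge k}\nu_l\quad\text{for all }k.\tag{3}$$
Then $\mathcal R$ satisfies (1), and so $\mathrm{FDR}(\mathcal R)\le\alpha m_0/m$ under PPRD.

We begin with a single band. Write $\psi_k(x)=1\{x\le a_k\}/\max(x,a_{k-1})$.

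**Lemma 3.** Fix $p$, $i$ and $x>0$, and let $q=\mathbf 1^{N_i^\circ}p$. Then
$$\mathbb E\,\phi(x,T_k(p,Z_k))\le(1+2\lambda_k)\,\mathbb E\,\phi(x,T_k(q,Z_k))+w_k\psi_k(x).$$

*Proof.* Let $t_z=T_k(q,z)$, which is nonincreasing in $z$. Since $|Q_q(t)|\le|Q_p(t)|\le|Q_q(t)|+\Delta$, we have
$$t_z\le T_k(p,z)\le t_{z-1}.$$
Hence $\phi(x,T_k(p,z))\le\phi(x,t_z)$ unless $t_z<x\le t_{z-1}$. At most one $z\in\{0,\dots,n_k\}$ is exceptional in this way. If there is none we are done, so call it $z^*$.

We have $\phi(x,T_k(p,z^*))\le\psi_k(x)$. For $z<z^*$ we have $x\le t_z\le a_k$, so $\phi(x,t_z)\ge1/a_k\ge\psi_k(x)/2$. By (2), the value $z^*$ contributes at most
$$\big(w_k+\lambda_k\mathbb P(Z_k<z^*)\big)\psi_k(x)\le w_k\psi_k(x)+2\lambda_k\,\mathbb E\,\phi(x,t_{Z_k}).\qquad∎$$

*Proof of Proposition 2.* Fix $p$ and $i$ with $x=x_i>0$, and set
$$q=\mathbf 1^{N_i^\circ}p,\qquad G=(1-\delta)|\mathcal A(q)|,\qquad\beta=\max\{G,T(q,Z)\}.$$
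For fixed $Z$, the quantity $\beta$ is nonincreasing in $q$.

*The dominating threshold.* Independently of $Z$, draw $J\in\{0,\dots,K\}$ with $\mathbb P(J=k)=\nu_k$ for $k\ge1$. Given $J=k\ge1$, draw $Y\in I_k$ from the measure consisting of a unit atom at $a_k$ and the density $1/y$ on $I_k$, divided by its total mass $1+\log2$. Direct integration gives
$$\mathbb E[1\{J=k\}\phi(x,Y)]=w_k\psi_k(x).$$

Let $\tau=Y$ if $J\ge1$ and $\beta\le a_J$, and let $\tau=\beta$ otherwise. Since $Y\le a_J$, the threshold $\tau$ is nondecreasing in $\beta$, and hence nonincreasing in $q$. With $s(\beta)=1-\sum_{k:\,a_k\ge\beta}\nu_k$,
$$\mathbb E\,\phi(x,\tau)=\mathbb E[s(\beta)\phi(x,\beta)]+\sum_k\mathbb P(\beta\le a_k)\,w_k\psi_k(x).\tag{4}$$
By (3), we always have $s(\beta)\ge1-\delta$, and $s(\beta)\ge\theta_k(1+2\lambda_k)$ when $\beta\in I_k$. It remains to bound the left side of (1) by (4).

*Case 1: $x\le G$.* If $\beta=G$, then (P2) gives $|\mathcal R(p)|\ge|\mathcal A(q)|=\beta/(1-\delta)$. Otherwise $\beta=T_k(q,Z_k)\le T(p,Z)$ for some $k$, and $|\mathcal R(p)|\ge|Q_q(\beta)|\ge\beta/\theta_k$. Since $x\le\beta$, in both situations
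$$1/|\mathcal R(p)|\le s(\beta)\phi(x,\beta).$$
Taking expectations gives (1).

*Case 2: $x>G$.* By (P3) and (P1), $i\notin\mathcal A(p)$. Let $F_k$ be the event that $T_l(q,Z_l)=0$ for all $l>k$. It is independent of $Z_k$.

If $i\in\mathcal R(p)$, then $x\le T(p,Z)=T_k(p,Z_k)$ for some $k$. The thresholds of all higher bands vanish at $p$, hence also at $q$, so $F_k$ occurs. Moreover $|\mathcal R(p)|\ge T_k(p,Z_k)/\theta_k$. Using Lemma 3 and $\theta_k\le1$,
$$\begin{aligned}\mathbb E\left[\frac{1\{i\in\mathcal R(p)\}}{|\mathcal R(p)|}\right]&\le\sum_k\mathbb P(F_k)\,\theta_k\,\mathbb E\,\phi(x,T_k(p,Z_k))\\&\le\sum_k\theta_k(1+2\lambda_k)\,\mathbb E\big[1_{F_k}\phi(x,T_k(q,Z_k))\big]+\sum_k\mathbb P(F_k)\,w_k\psi_k(x).\end{aligned}$$

The events $F_k\cap\{T_k(q,Z_k)\ge x\}$ are disjoint. On the $k$th of them $\beta=T_k(q,Z_k)\in I_k$, because $G<x$. So the first sum is at most $\mathbb E[s(\beta)\phi(x,\beta)]$.

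If $\psi_k(x)>0$, then $G<x\le a_k$, so $F_k$ implies $\beta\le a_k$. Thus the second sum is at most the sum in (4). This proves (1), and Lemma 2 applies. ∎

### 3.3 Choosing the parameters

*Proof of Theorem 1.* Both $\mathcal A(p)$ and $Q_p(T(p,Z))$ are self-consistent at level $\alpha$, which gives (b). If $\delta=0$, take $K=0$. Then (3) holds trivially and (c) is vacuous. From now on let $\delta>0$.

The function $\varepsilon$ decreases continuously from $\infty$ to $0$. The function $t\varepsilon(t)$ is strictly increasing, since $t\log(e+c/t)$ has positive derivative for $c>0$. Define $a_0$ by $\varepsilon(a_0)=1/10$, and let $K\ge1$ be the least integer with $a_K\ge m$. With $\varepsilon_k=\varepsilon(a_k)$ and $\Lambda_k=\Lambda(a_k)\ge1$, set
$$\lambda_k=e^{\varepsilon_k}-1,\qquad n_k=\lfloor3\Lambda_k/\varepsilon_k\rfloor,\qquad\theta_k=1-\tfrac52\varepsilon_k.$$

*Part (a).* We verify (3). Since $\varepsilon_k\le1/10$, we have $\lambda_k\le1.06\,\varepsilon_k$, and so
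$$\nu_k=\frac{(1+\log2)\lambda_k}{e^{\varepsilon_k(n_k+1)}-1}\le\frac{1.8\,\varepsilon_k}{e^{3\Lambda_k}-1}\le2\sqrt{\Delta/a_k}\,\sqrt{\Lambda_k}\,e^{-3\Lambda_k}.\tag{5}$$
For $\Lambda\ge1$ we have $\sqrt\Lambda e^{-3\Lambda}\le e^{-3}$. Therefore
$$\sum_{l\ge k}\nu_l\le\frac{2e^{-3}}{1-2^{-1/2}}\sqrt{\Delta/a_k}\le0.35\,\varepsilon_k.$$
Also $\theta_k(1+2\lambda_k)\le(1-2.5\,\varepsilon_k)(1+2.12\,\varepsilon_k)\le1-0.38\,\varepsilon_k$. This proves the second condition in (3).

For the first condition, put $y_k=\sqrt{\Delta/a_k}/\delta$, so that $e^{\Lambda_k}=e+y_k^2$. By (5) and $\sqrt\Lambda e^{-\Lambda}\le e^{-1}$,
$$\nu_k\le\frac{2\delta}{e}\cdot\frac{y_k}{(e+y_k^2)^2}\le\frac{2\delta}{e}\min\{y_ke^{-2},\,y_k^{-3}\}.$$
The sequence $y_k$ is geometric with ratio $2^{-1/2}$. Splitting the sum at $y_k=\sqrt e$ gives
$$\sum_k\nu_k\le2\delta e^{-5/2}\left(\frac1{1-2^{-1/2}}+\frac1{1-2^{-3/2}}\right)<\delta.$$

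*Part (c).* Because $\varepsilon$ is decreasing, we may take $r$ to be the exact size of $\mathcal R^{\rm BH}_{(1-\eta)\alpha}(p)$. Let $t=(1-10\varepsilon(r))r\in[r/2,r)$. That BH set lies in $Q_p(t)$, so $|Q_p(t)|\ge r$.

Since $t\varepsilon(t)<r\varepsilon(r)$, we have $\varepsilon(t)<2\varepsilon(r)\le1/10$. Thus $a_0<t\le a_K$, and $t\in I_k$ for some $k$. For this $k$ we have $\varepsilon_k\le2\varepsilon(r)$. As $a_k<2r$, we also have
$$\Delta n_k\le3a_k\varepsilon_k\le6r\varepsilon(2r)\le3\sqrt2\,r\varepsilon(r).$$
Whatever the value of $Z_k$,
$$\theta_k(|Q_p(t)|-\Delta Z_k)\ge r-\tfrac52\varepsilon_kr-\Delta n_k\ge\big(1-(5+3\sqrt2)\varepsilon(r)\big)r\ge t.$$
Hence $T(p,Z)\ge t$, and the BH set lies in $Q_p(T(p,Z))$. ∎

### 3.4 Beyond dependency graphs

If the analyst fixes a minimum number of rejections in advance, a simpler procedure works under a weaker assumption. Fix $a,h>0$, draw $U\sim\mathrm{Unif}[0,h]$, and run $\mathrm{BH}(\alpha/(1+U))$. Report its rejection set if it has at least $(1+U)a$ elements, and otherwise reject nothing. Call this procedure $\mathcal R_{a,h}$.

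**Theorem 3.** Suppose that for each $i\in\mathcal H_0$ one can couple $p$ with a vector $q^{(i)}\in[0,1]^m$ that is PRD on $i$ and satisfies
$$q^{(i)}_i=p_i,\qquad\mathbb E\big[\#\{j:q^{(i)}_j\ne p_j\}\mid p_i\big]\le\Delta_i\quad\text{almost surely}.$$
Then
$$\mathrm{FDR}(\mathcal R_{a,h})\le\frac\alpha m\sum_{i\in\mathcal H_0}\left(\frac{\log(1+h)}h+\frac{3\Delta_i}{ah}\right).$$

The proof is in Appendix A. If $\bar\Delta\ge m^{-1}\sum_{i\in\mathcal H_0}\Delta_i$, the FDR is at most $\alpha$ whenever $h-\log(1+h)\ge3\bar\Delta/a$. Since $h-\log(1+h)\ge h^2/(2+2h)$, the choice $h=\sqrt{6\bar\Delta/a}+6\bar\Delta/a$ suffices. For $a=100\bar\Delta$ one may take $h=0.27$, so that BH is always run at level at least $0.78\alpha$.

**Example 3.2 (Graphs with hubs).** Under PPRD, take $q^{(i)}=\mathbf 1^{N_i^\circ}p$. Then $\bar\Delta$ can be the average degree, with no restriction on the maximum degree.

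**Example 3.3 (Markov chains).** Let $p_j=f_j(X_j)$ for a Markov chain $X_1,\dots,X_m$ on a standard Borel space. Suppose that any two rows of each forward or backward transition kernel are within total variation distance $\rho<1$.

Draw $X_i'$ as an independent copy of $X_i$. Extend both chains in each direction by maximal coupling of their transitions. Then $X'$ is independent of $X_i$, and $\mathbb P(X_j'\ne X_j\mid X_i)\le\rho^{|j-i|}$. Taking $q^{(i)}_j=f_j(X'_j)$ for $j\ne i$ gives $\Delta_i=2\rho/(1-\rho)$. Here the only dependency graph is typically the complete graph, for which $\mathbb D$-adapted procedures reject no more than Bonferroni.

Under a dependency graph, one can also drop the randomization, at the cost of a factor $\alpha^{-1/2}$ in $h$ and of the factor $m_0/m$ in the guarantee. This is a direct extension of Theorem 4 of Dwork, Su and Zhang (2018), included for comparison.

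**Proposition 3.** If $\mathbb D$ is a dependency graph and $h=2\sqrt{(\Delta+1)/(\alpha a)}$, then $\mathcal R_{a,h}$ with $U$ replaced by the constant $h$ has FDR at most $\alpha$.

## 4 Computation

After sorting, $T_k(p,Z_k)$ is the largest of the numbers $\min\{a_k,\theta_k(r-\Delta Z_k)\}$, $r\in[m]$, that exceeds $a_{k-1}$ and is at least $x_{(r)}$. It is zero if there is none. There are $O(\log m)$ bands, so $T(p,Z)$ takes $O(m\log m)$ operations.

The procedure $\mathcal A$ can be far more expensive, since IndBH involves finding largest independent sets. Suppose that $0<\delta\le1/2$ and that $\mathrm{BH}((1-\delta)\alpha)$ makes $r\ge101\Delta/\delta^2$ rejections. Then $10\varepsilon(r)\le\delta$, and the proof of Theorem 1(c) gives
$$\mathcal A(p)\subseteq\mathcal R^{\rm BH}_{(1-\delta)\alpha}(p)\subseteq Q_p(T(p,Z)).$$
So $\mathcal A$ need not be computed in this case. IndBH and its iterates can be computed from the BH rejection set alone (Nguyen and Fithian, 2025, Section 4.1). For these choices of $\mathcal A$, independent set routines are therefore only run on graphs with fewer than $101\Delta/\delta^2$ nodes, whatever $m$ is.

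## 5 Discussion

### 5.1 Connections to existing frameworks

Condition (1) gives each hypothesis a budget of $\alpha/m$, as in Fithian and Lei (2022), and uses the masking of Nguyen and Fithian. The auxiliary threshold $Y$ plays the role of the shape-function measures of Blanchard and Roquain (2008).

Hiding a bounded change in a count by noise is an idea from differential privacy. Identity (2) is a one-sided analogue of approximate privacy, and the scan over bands resembles the sparse vector technique (Dwork and Roth, 2014). Couplings like that of Example 3.3 are standard in concentration theory (Marton, 1996).

### 5.2 Comparisons and conclusion

**Versus BY.** For $m\ge4$, BY is contained in $\mathrm{BH}(\alpha/2)$. The procedure of Theorem 1 therefore contains BY whenever $\mathrm{BH}(\alpha/2)$ makes $r$ rejections with $\varepsilon(r)\le1/20$. With fewer rejections, BY may do better.

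**Versus randomized pruning.** Consider the pruned procedure of Nguyen and Fithian started from BH, under blocks of size $b\ge2$. Place $r$ zero $p$-values in distinct blocks, fill $n\ge1$ other blocks with the value $\alpha(r+nb)/m$, and set the rest to $1$.

After masking, only the zeros pass their thresholds, and each has estimated rejection count $r+nb$. By Simes' equality, pruning returns the empty set with probability $nb/(r+nb)$. This can be arbitrarily close to one. Our procedure always rejects the zeros.

**Limitations.** The constants are not optimized, and Theorem 1(c) is informative only when $r$ exceeds $400\Delta$. The lower bound holds at every $\alpha$ for the guarantee $\alpha m_0/m$. For the weaker guarantee $\alpha$, we have proved it only in the regime of Theorem 2(b).

## A Proofs

### Proof of Theorem 2

Assume $\eta<1/5$, and let $n=r/b\le r/2$. We run one construction with two choices of parameters, $(r_0,d)=(0,\delta)$ and $(r_0,d)=(r,\eta)$. Put
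$$t=(1-\eta)(r_0+r),\qquad v_u=(1-d)(r_0+u),\quad u=1,\dots,n.$$
Since $u\le r/2$, both choices satisfy
$$t-v_u\ge(1-2\eta)(r-u)>0.\tag{6}$$

*A chain of configurations.* Choose uniformly at random $r_0/b$ blocks, to be filled with zeros, and $n$ further distinct blocks $B_1,\dots,B_n$. In each $B_l$ choose a uniform index $i_l$. For $u=0,\dots,n$, define $p^u$ as follows.

- For $l\le u$, the index $i_l$ has $p$-value $\alpha v_l/m$.
- For $l>u$, the block $B_l$ is *full*, meaning that all its $p$-values equal $\alpha t/m$.
- Apart from these entries and the zeros, all $p$-values equal $1$.

At $p^0$, the BH hypothesis forces all $r_0+r$ entries below $1$ to be rejected. For $u\ge1$, the zeros and $i_1,\dots,i_u$ are rejected at $p^u$. This follows from the IndBH hypothesis when $r_0=0$, and from the BH hypothesis when $r_0=r$.

Let $\pi_u$ be the expected fraction of $\mathcal R(p^u)$ that lies in full blocks. Then $\pi_0=r/(r_0+r)$ and $\pi_n=0$. No $p$-value equal to $1$ is rejected. Also, given $p^{u-1}$, the index $i_u$ is uniform over the entries of its full blocks. Hence
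$$f_u:=\mathbb E\frac{1\{i_u\in\mathcal R(p^u)\}}{|\mathcal R(p^u)|}=\frac{1-\pi_u}{r_0+u},\qquad g_u:=\mathbb E\frac{1\{i_u\in\mathcal R(p^{u-1})\}}{|\mathcal R(p^{u-1})|}=\frac{\pi_{u-1}}{(n-u+1)b}.$$

*The FDR constraint.* We claim that in both (a) and (b),
$$v_uf_u+(t-v_u)g_u\le1+\xi,\qquad\xi:=\delta/(100\sqrt n).\tag{7}$$

For (a), condition on all the random choices and let $\mathcal H_0=\{i_u\}$. Let $p=p^u$ with probability $\alpha v_u/m$, let $p=p^{u-1}$ with probability $\alpha(t-v_u)/m$, and let $p=\mathbf 1^{B_u}p^u$ otherwise. Then $p_{i_u}$ is superuniform. All coordinates outside $B_u$ are constant, so $\mathbb D$ is a dependency graph. Averaging the bound $\mathrm{FDR}\le\alpha/m$ over the random choices gives (7), even without $\xi$.

For (b), condition only on the zero blocks and on $(B_l,i_l)_{l\ne u}$. The remaining *free* blocks contain $m'\ge m-2r$ indices, and $i_u$ is uniform among them. Declare all of these indices null, and fix the other coordinates as in $p^u$. Generate each free block independently as follows.

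- For each of its indices $j$, with probability $\alpha v_u/m$, set $p_j=\alpha v_u/m$ and the rest of the block to $1$.
- With probability $\alpha(t-v_u)/m$, make the block full.
- Otherwise, set the whole block to $1$.

The nulls are superuniform. The expected number of free blocks that are not identically $1$ is at most $\alpha t\le2\alpha r$. Keep only the outcomes with exactly one such block, and average over the conditioning. This gives
$$\alpha\ge(1-2\alpha r)\,\frac{\alpha m'}m\,\big(v_uf_u+(t-v_u)g_u\big).$$
Under the hypothesis of (b),
$$\frac1{(1-2\alpha r)(1-2r/m)}\le1+4r(\alpha+1/m)\le1+\xi,$$
which proves (7).

*Solving the recursion.* We have $v_uf_u=(1-d)(1-\pi_u)\ge1-d-\pi_u$. Combine this with (6), (7), $b\ge2$ and $(1-2\eta)^{-1}\le e^{3\eta}$ to obtain
$$\pi_{u-1}\le e^{3\eta}\gamma_u\,(d+\xi+\pi_u),\qquad\gamma_u=\frac{n-u+1}{n-u/2}=1-\frac{u-2}{2n-u}.$$
Now $\gamma_1\le2$, and $\gamma_u\le e^{-(u-2)/(2n)}$ for $u\ge2$. Thus, for $1\le s\le n$,
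$$\prod_{u\le s}\gamma_u\le2e^{-(s-1)(s-2)/(4n)}\le2e^{3/4}e^{-s^2/(4n)}.$$

Let $z=\eta\sqrt n$, and note that $3\eta s\le s^2/(8n)+18z^2$. Iterating the recursion and using $\pi_n=0$,
$$\pi_0\le2e^{3/4}(d+\xi)e^{18z^2}\sum_{s\ge1}e^{-s^2/(8n)}\le11(d+\xi)\sqrt n\,e^{18z^2},$$
since the sum is at most $\sqrt{2\pi n}$.

The choice $(r_0,d)=(r,\eta)$ gives $1/2\le11(z+0.01)e^{18z^2}$, which forces $z\ge1/30$. The choice $(0,\delta)$ gives $1\le12\delta\sqrt n\,e^{18z^2}$, so in particular $\delta>0$. Since $\Delta/r\le1/n$, we conclude that
$$n\,\varepsilon(r)^2\le\log\left(e+\frac1{\delta^2n}\right)\le\log\big(147e^{36z^2}\big)\le5+36z^2\le4536z^2.$$
Hence $\varepsilon(r)\le70\eta$. This proves (a) and (b).

*Part (c).* Use $(r_0,d)=(r,\eta)$, fix the blocks, and choose their order adaptively. As long as $\mathcal R(p^{u-1})$ contains an index in a full block, call one such index $i_u$, call its block $B_u$, and form $p^u$. This process stops at some $u\in\{1,\dots,n\}$, where $|\mathcal R(p^u)|=r+u$.

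The index $i_u$ is rejected at both $p^u$ and $p^{u-1}$, and $|\mathcal R(p^{u-1})|\le2r$. The single-null law used for (a) now gives
$$1\ge\frac{v_u}{r+u}+\frac{t-v_u}{2r}=(1-\eta)\left(1+\frac{r-u}{2r}\right)\ge\frac54(1-\eta).$$
This contradicts $\eta<1/5$. ∎

### Proof of Proposition 1

(a) Suppose $\mathcal A(p)\ne\varnothing$, and start from $p'=p$. While some $i\in\mathcal A(p')$ has a neighbor $j\in N_i^\circ$ with $p'_j<1$, replace $p'$ by $\mathbf 1^{N_i^\circ}p'$. By (P3), the rejection set stays nonempty. Each step sets a new coordinate to $1$, so the process stops.

At the end, every $j\in\mathcal A(p')$ satisfies $p_j\le p'_j\le\alpha|\mathcal A(p')|/m<1$. By the stopping rule, no two such indices are adjacent. So IndBH rejects them at $p$.

(b) Fix $p^*$ with $\min_jp^*_j>\alpha/b$, and let $\gamma=\min\{1-\alpha,\ \min_jp_j^*-\alpha/b\}>0$. Let all hypotheses be null, and generate each block independently as follows.

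- With probability $\alpha$, one uniformly chosen coordinate is uniform on $[0,\alpha/b]$ and the others equal $1$.
- With probability $\gamma$, the block agrees with $p^*$.
- Otherwise, the block is identically $1$.

Every coordinate is superuniform. The variables $W_B=b\min_{j\in B}p_j$ are independent, with $\mathbb P(W_B\le t)=t$ for $t\le\alpha$. IndBH rejects something exactly when the level-$\alpha$ Simes test rejects on the $W_B$, and this event has probability $\alpha$.

The event $\{p=p^*\}$ is disjoint from it and has positive probability. Under the global null, the FDR is the probability of any rejection. Rejecting at $p^*$ with positive probability would therefore make the FDR exceed $\alpha$. ∎

### Proof of Theorem 3

Let $S(p,u)=\max\{t\ge a:|Q_p(t)|\ge(1+u)t\}$, with $\max\varnothing=0$. The procedure rejects $Q_p(S(p,U))$ if $S(p,U)>0$, and nothing otherwise. For a null $i$, almost surely,
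$$\frac{1\{i\in\mathcal R_{a,h}(p)\}}{|\mathcal R_{a,h}(p)|}\le\frac{\phi(x_i,S(p,U))}{1+U}.$$

Write $q=q^{(i)}$, take $U$ independent of $(p,q)$, and let $D$ be the number of coordinates where $p$ and $q$ differ. Since $S(\cdot,u)$ is nonincreasing, Lemma 1 gives
$$\mathbb E\left[\frac{\phi(x_i,S(q,U))}{1+U}\right]\le\frac\alpha m\cdot\frac{\log(1+h)}h.\tag{8}$$

For $y\ge a$, the event $\{S(p,U)\ge y\}$ equals $\{1+U\le\max_{t\ge y}|Q_p(t)|/t\}$. Replacing $p$ by $q$ changes this maximum by at most $D/y$. Given $(p,q)$, the indicator of the event therefore changes with probability at most $D/(hy)$.

Let $y_0=\max(x_i,a)$. For $t\in\{0\}\cup[a,\infty)$,
$$\phi(x_i,t)=\frac{1\{t\ge y_0\}}{y_0}-\int_{y_0}^\infty\frac{1\{t\ge y\}}{y^2}\,dy.$$
It follows that
$$\mathbb E\big[|\phi(x_i,S(p,U))-\phi(x_i,S(q,U))|\ \big|\ p,q\big]\le\frac D{hy_0^2}+\int_{y_0}^\infty\frac{D}{hy^3}\,dy=\frac{3D}{2hy_0^2}.$$

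We have $\mathbb E[D\mid p_i]\le\Delta_i$, and superuniformity gives
$$\mathbb E\,y_0^{-2}\le\frac\alpha m\int_0^\infty\max(x,a)^{-2}\,dx=\frac{2\alpha}{ma}.$$
So replacing $q$ by $p$ in (8) adds at most $3\alpha\Delta_i/(mah)$. Sum over $\mathcal H_0$. ∎

### Proof of Proposition 3

If $a>m$, nothing is rejected, so assume $a\le m$. Color $\mathbb D$ properly with $\Delta+1$ colors. The $m_c$ null $p$-values of color $c$ are mutually independent. Let $V_c(t)$ count those with $x_j\le t$. The false discovery proportion is at most
$$\frac1{1+h}\sum_c\sup_{a\le t\le m}\frac{V_c(t)}t.$$

Each expected supremum can only increase if the nulls of that color are replaced by independent uniforms. Then $V_c(t)/t$ is a backward martingale with mean $\alpha m_c/m$, and its variance at $t=a$ is at most $\alpha m_c/(ma)$. By Doob's $L^2$ inequality, its expected supremum is at most $\alpha m_c/m+2\sqrt{\alpha m_c/(ma)}$.

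By Cauchy–Schwarz, these bounds sum to at most $\alpha+2\sqrt{(\Delta+1)\alpha/a}=(1+h)\alpha$. ∎
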